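# The Price of Bounded Support in Randomized Smoothing Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian randomized smoothing certifies the $l_2$ radius $\sigma\Phi^{-1}(\theta)$ at confidence $\theta$, but its noise is unbounded. We determine how large a bounded support must be to keep this certificate. Consider binary classifiers on $\mathbb R^d$, perturbations that change each coordinate by at most $\rho$, confidence levels up to $1-\delta$ (with $\delta=0$ allowed), and noise confined to the $l_p$ ball of radius $Rd^{1/p}$. For fixed $\sigma$ and $\rho$, the least possible $R$ is
$$\rho\,\log^*\min\{p,\ d,\ 1/\delta\}+O(1),$$
where $\log^*$ is the iterated logarithm. The upper bound uses an explicit log-concave noise, which can retain any fixed fraction below one of the Gaussian radius without increasing the variance. The lower bound holds for every smoothing scheme, including correlated and input-dependent ones. We also determine, with its leading constant, the confidence exponent needed to certify sparse $\pm1$ perturbations when the noise lies in a cube of fixed integer radius.

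## 1. Introduction

Randomized smoothing turns an arbitrary classifier into a provably robust one by taking a majority vote over noisy copies of the input. With noise $\mathcal N(0,\sigma^2I)$, a class that receives probability at least $\theta>1/2$ keeps its majority under every perturbation of $l_2$ norm below $\sigma\Phi^{-1}(\theta)$ (Cohen et al., 2019). This radius is independent of the dimension and keeps growing with the confidence.

Bounded noise gives a guarantee that Gaussian noise lacks: the prediction depends only on the base classifier in a fixed neighborhood of the input. Kou, Zheng and Wang (2022) developed certificates for such noise and applied them to uniform measures on $l_p$ balls. Their findings were largely negative. For example, uniform noise on a cube needs amplitude of order $\sqrt d$ to certify a constant $l_2$ radius. They conjectured that the weakness of uniform noise is inherent.

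This raises the question of how much is lost through bounded support itself. Truncating a Gaussian by a union bound needs amplitude of order $\sqrt{\log d}$. Constant amplitude suffices for a dimension-free total variation bound (Smirnov & Vershynin, 2026; Guo et al., 2026), but the radius obtained from that bound stays bounded as $\theta\to1$.

We show that, for perturbations bounded by $\rho$ in each coordinate, keeping the full Gaussian certificate has an unavoidable cost, and that this cost is an iterated logarithm. Write $L=\log^*\min\{p,d,1/\delta\}$. The contributions are as follows.

- We construct noise of covariance at most $\sigma^2I$ that certifies the radius $(1-\eta)\sigma\Phi^{-1}(\theta)$ for all $\theta\le1-\delta$ at once. It lies in the $l_p$ ball of radius $Rd^{1/p}$, with $R=\rho(L+3)+O(\sigma/\eta)$ (Theorem 4.2). The construction also works for polytopes that satisfy a condition on their facets (Theorem 4.1).

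- We prove that every smoothing scheme on $\mathbb R^d$ certifying $\sigma\Phi^{-1}(\theta)$ in this range needs $R\ge\rho(L-\log^*(\rho/\sigma)-7)$ (Theorem 4.3).

- For a cube of fixed integer radius $R\ge1$, let $1-e^{-Q}$ be the least confidence that can certify $k$ coordinate changes of size one. We prove that $Q\sim k\ln^{(R)}m$ as $m=\min\{k,d/k\}\to\infty$, where $\ln^{(R)}$ is the $R$-fold logarithm (Theorem 4.4).

## 2. Related Works

**Randomized Smoothing.** Lecuyer et al. (2019) derived certificates from differential privacy, and Cohen et al. (2019) found the exact Gaussian certificate. Dvijotham et al. (2020) gave a framework based on $f$-divergences, and Yang et al. (2020) studied how to match the noise to the adversary's norm. Kou et al. (2022) treated bounded supports through Wasserstein and total variation relaxations.

**Total Variation Under Bounded Support.** Smirnov and Vershynin (2026) used the product cosine-squared density on a cube in discrepancy theory. On $[-R,R]^d$, translating it by $v$ changes it by $O(\|v\|_2/R)$ in total variation; see also Lemma 2.4 of Guo, Fang and Lu (2026). Naor (2021) studied the closely related problem of randomly partitioning a normed space.

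**Light-Tailed Noise in Differential Privacy.** Bun et al. (2018) introduced sinh-normal noise, whose doubly exponential tails make the maximum of $d$ samples $O(\log\log d)$. Dagan and Kur (2022) constructed a bounded noise mechanism and proved limitations for i.i.d. bounded noise. The idea of making the tails as light as the required guarantee permits comes from these works.

**Iterated Logarithms.** A trade-off of the form $k\log^{(r)}k$ also occurs in $r$-round communication complexity (Sağlam & Tardos, 2013). Our proofs do not use that result.

## 3. Problem Setting

Let $A\subseteq\mathbb R^d$ be the Borel set on which a binary base classifier outputs a given class.

**Definition 1** (smoothing scheme, amplitude). A *smoothing scheme* assigns a Borel probability measure $\mu_x$ on $\mathbb R^d$ to each $x\in\mathbb R^d$. The smoothed classifier outputs the class at $x$ when $\mu_x(A)>1/2$. The scheme is *additive* if $\mu_x=x+\mu$ for a single measure $\mu$. It has *$l_p$ amplitude at most $R$* if, for every $x$ and $Y\sim\mu_x$,
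$$\|Y-x\|_p\le Rd^{1/p}\quad\text{almost surely}.$$

The factor $d^{1/p}$ makes $R$ a per-coordinate quantity. For $p=\infty$, the noise lies in $[-R,R]^d$.

**Definition 2** (Gaussian certificate). Let $\sigma>0$ and $0\le\delta<1/2$. A scheme has the *$(\sigma,\delta)$-certificate on $\mathcal V\subseteq\mathbb R^d$* if
$$\mu_x(A)\ge\theta,\quad\|v\|_2<\sigma\Phi^{-1}(\theta)\quad\Longrightarrow\quad\mu_{x+v}(A)>\tfrac12$$
for all $x$, all $v\in\mathcal V$, all Borel $A$ and all $\theta\in(1/2,1-\delta]$.

Here $\Phi$ is the standard normal distribution function, and $\Phi^{-1}(1)=1/0=\infty$. Gaussian noise has the $(\sigma,0)$-certificate on $\mathbb R^d$. Bounded noise cannot, because distant inputs have disjoint supports, so the perturbations must be restricted. Our main case is $\mathcal V=[-\rho,\rho]^d$. For images in $[0,1]^d$, the choice $\rho=1$ includes every perturbation between valid images.

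Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Then $\log^*t$ is the least integer $j\ge0$ with $\operatorname{tow}(j)\ge t$. The letter $C$ denotes a universal constant.

## 4. Certification Procedures

### 4.1. Smoothing Measures with Polytope Support Set

Let $K=\{z:|\langle a_i,z\rangle|\le1,\ 1\le i\le N\}$ be a bounded polytope with
$$0<\|a_i\|_2\le1,\qquad\sum_{i=1}^Ne^{-1/\|a_i\|_2^2}\,a_ia_i^\top\preceq I.\tag{1}$$
The cube satisfies (1). So does the intersection of two rotated cubes, which bounds, for instance, all pixels and all cosine transform coefficients together.

**Theorem 4.1.** *Assume (1), and let $\sigma,\rho>0$, $\eta\in(0,1)$ and $\delta\in[0,1/2)$. There is a symmetric log-concave measure $\mu$ with covariance at most $\sigma^2I$, supported in $RK$ for*
$$R=\rho\big(\log^*\min\{N,1/\delta\}+2\big)+C\sigma/\eta,$$
*whose additive scheme has the $((1-\eta)\sigma,\delta)$-certificate on $\rho K$.*

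The construction multiplies the Gaussian density by a factor $e^{-V(\langle a_i,z\rangle)}$ for each $i$. A perturbation can move a point from $t$ to $t+\rho$, where the potential has curvature $V''(t+\rho)$. The starting point has weight $e^{-V(t)}$, so the average cost stays bounded if
$$V''(t+\rho)=e^{V(t)}.$$
Solutions of this delay equation gain roughly one exponential per interval of length $\rho$. They therefore exceed $N$ after about $\log^*N$ intervals.

### 4.2. Smoothing Measures with $l_p$ Ball Support Set

**Theorem 4.2.** *Let $d\ge1$, $p\in[1,\infty]$, $\sigma,\rho>0$, $\eta\in(0,1)$ and $\delta\in[0,1/2)$. There is a symmetric log-concave measure $\mu$ with covariance at most $\sigma^2I$ and $l_p$ amplitude at most*
$$\rho\big(\log^*\min\{p,d,1/\delta\}+3\big)+C\sigma/\eta,$$
*whose additive scheme has the $((1-\eta)\sigma,\delta)$-certificate on $[-\rho,\rho]^d$. For $p=\infty$, its coordinates are i.i.d.*

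Certification then proceeds as for Gaussian noise: obtain a lower bound $\theta\le1-\delta$ on the class probability and evaluate $(1-\eta)\sigma\Phi^{-1}(\theta)$. A Monte Carlo bound from $M$ samples cannot exceed roughly $1-1/M$. For a fixed sampling budget, the required amplitude is therefore independent of $d$.

### 4.3. Lower Bound for Arbitrary Smoothing Schemes

**Theorem 4.3.** *Suppose a smoothing scheme on $\mathbb R^d$ has $l_p$ amplitude at most $R$ and has the $(\sigma,\delta)$-certificate on $[-\rho,\rho]^d$. Then*
$$R\ge\rho\big(\log^*\min\{p,d,1/\delta\}-\log^*(\rho/\sigma)-7\big).$$

No symmetry, independence or log-concavity is assumed. Combining this with Theorem 4.2, applied with $2\sigma$ and $\eta=1/2$, gives the formula in the abstract.

The proof uses only inputs in a cube of side $2\rho L$. For additive noise, translation invariance reduces this to $[0,\rho]^d$. Input-dependent schemes do need a domain larger than $[0,\rho]^d$, since there one could clip a Gaussian sample to the domain.

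### 4.4. Exact Trade-off for a Fixed Support Set

The next theorem shows what each unit of amplitude buys. Let $Q(d,k,R)$ be the infimum of those $q$ for which some scheme of $l_\infty$ amplitude at most $R$ satisfies
$$\mu_x(A)\ge1-e^{-q}\quad\Longrightarrow\quad\mu_{x+v}(A)>\tfrac12$$
for all Borel $A$, all $x\in\mathbb Z^d$, and all $v\in\{-1,0,1\}^d$ with at most $k$ nonzero entries. For standard Gaussian noise, the corresponding exponent is asymptotic to $k/2$.

**Theorem 4.4.** *Fix an integer $R\ge1$. As $m=\min\{k,d/k\}\to\infty$,*
$$Q(d,k,R)=(1+o(1))\,k\,\ln^{(R)}m.$$
*The upper bound is attained by additive noise on $\{-R,\dots,R\}^d$.*

Thus amplitude one needs exponent $k\ln m$, amplitude two needs $k\ln\ln m$, and so on.

### 4.5. Relationship with Previous Work

Table 1 compares noise supported on a cube.

*Table 1. Amplitudes and certificates for fixed $\sigma$ and $\rho$, with perturbations in $[-\rho,\rho]^d$.*

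| Smoothing measure | $l_\infty$ amplitude | Certified $l_2$ radius |
|---|---|---|
| Uniform (Kou et al., 2022) | $\Theta(\sqrt d)$ | constant |
| Cosine-squared, through total variation | $O(1)$ | constant |
| Theorem 4.2 | $\rho\log^*d+O(1)$ | $\sigma\Phi^{-1}(\theta)$ for all $\theta$ |
| Any scheme (Theorem 4.3) | at least $\rho\log^*d-O(1)$ | $\sigma\Phi^{-1}(\theta)$ for all $\theta$ |

The polynomial loss for the uniform cube is therefore caused by the shape of that measure. The loss forced by bounded support is much smaller. Our noise is compared with the Gaussian, so it does not remove the curse of dimensionality for $l_q$ adversaries with $q>2$ (Yang et al., 2020).

## 5. Conclusion

For perturbations bounded by $\rho$ in each coordinate, and fixed $\sigma$ and $\rho$, the Gaussian certificate can be kept with amplitude $\rho\log^*\min\{p,d,1/\delta\}+O(1)$, and no smoothing scheme on $\mathbb R^d$ does better. The results concern worst-case certificates. The lower bounds are asymptotic in nature, the constant $C$ is not optimized, and we make no empirical claims.

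## References

Bun, M., Dwork, C., Rothblum, G. N., and Steinke, T. Composable and versatile privacy via truncated CDP. In *STOC*, 2018.

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

Dagan, Y. and Kur, G. A bounded-noise mechanism for differential privacy. In *COLT*, 2022.

Dvijotham, K., et al. A framework for robustness certification of smoothed classifiers using f-divergences. In *ICLR*, 2020.

Guo, S., Fang, E. X., and Lu, J. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

Kou, Y., Zheng, Q., and Wang, Y. Certified adversarial robustness under the bounded support set. In *ICML*, 2022.

Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. In *IEEE Symposium on Security and Privacy*, 2019.

Naor, A. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

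Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Sağlam, M. and Tardos, G. On the communication complexity of sparse set disjointness and exists-equal problems. In *FOCS*, 2013.

Smirnov, G. and Vershynin, R. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. In *ICML*, 2020.

## A. Notation

We write $\varphi_\alpha$ for the density of $\mathcal N(0,\alpha^2)$, and $\varphi=\varphi_1$. For $s\ge0$ we use
$$e^{-s^2-2}<\varphi(s+1)\le\Phi(-s)\le\tfrac12e^{-s^2/2}.\tag{2}$$
Prékopa's theorem (1973) states that integrating a log-concave function over some of its variables gives a log-concave function. An even log-concave function on $\mathbb R$ is nonincreasing in $|t|$.

## B. The Smoothing Measure

By scaling, we take $\sigma=1$ in Appendices B–D. Set
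$$M=\frac{10}\eta,\qquad\epsilon=\frac{\eta\,\varphi(2M)}{20+2M},\qquad T=\sqrt{2\ln(2e/\epsilon^2)},\qquad n=\log^*\min\{N,1/\delta\}.$$
Then $\epsilon\le\eta/100$ and $2\le T\le C/\eta$.

Let $h$ be the $C^1$ function that vanishes on $(-\infty,0]$ and satisfies $h''(t)=e^{h(t-\rho)}$ for $t>0$. It is obtained by integrating twice on $[0,\rho]$, then on $[\rho,2\rho]$, and so on. It is finite, convex and nondecreasing. Taylor's formula gives
$$h(t+\rho+y)\ge\tfrac12y^2e^{h(t)}\qquad(t,y\ge0).\tag{3}$$

**Lemma B.1.** *For every integer $j\ge0$, we have $h(j\rho+8)\ge\operatorname{tow}(j+3)$.*

*Proof.* Put $y_0=6$ and $y_{j+1}=y_j+\rho+2^{-j}$, so that $y_j\le j\rho+8$. Since $h''\ge1$ on $(0,\infty)$, we have $h(y_0)\ge18\ge\operatorname{tow}(3)$. If $h(y_j)\ge b=\operatorname{tow}(j+3)$, then (3) gives $h(y_{j+1})\ge2^{-2j-1}e^b\ge2^b$. The last step uses $e/2\ge2^{0.4}$ and $0.4b\ge2j+1$. □

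To make the support bounded, we add a barrier. Let $B(y)=-2\ln(1-y)-2y$ for $0\le y<1$, with $B=0$ for $y\le0$ and $B=\infty$ for $y\ge1$. Define
$$S=T+(n+1)\rho+8,\qquad R_0=S+\rho+1,$$
$$V_1(t)=h(|t|-T-\rho),\qquad V_2(t)=B(|t|-S-\rho),\qquad V=V_1+V_2.$$
The function $V$ is even and convex, and it vanishes on $[-T,T]$. The delay equation gives, wherever the second derivative exists,
$$V_1''(t+y)\le e^{V_1(t)}\mathbf 1_{\{|t|>T\}}\qquad(|y|\le\rho).\tag{4}$$

Let
$$U(z)=\sum_iV(\langle a_i,z\rangle),\qquad W(z)=\tfrac12\|z\|_2^2+U(z),$$
and let $X$ have density $f\propto e^{-W}$. This density is continuous, even, log-concave and supported in $R_0K$. Write
$$t_i=\langle a_i,X\rangle,\qquad r_i=\min\{1,R_0-|t_i|\},\qquad w_i=e^{-1/\|a_i\|_2^2},$$
$$\Gamma_i=e^{V_1(t_i)}\mathbf 1_{\{|t_i|>T\}}+8r_i^{-2}\mathbf 1_{\{|t_i|>S\}}.$$

**Lemma B.2.** *For every $i$,*
$$\mathbb E\big[e^{V(t_i)}\mathbf 1_{\{|t_i|>T\}}\big]\le\epsilon^2w_i,\qquad\mathbb E\big[r_i^{-2}\mathbf 1_{\{|t_i|>S\}}\big]\le\frac{\epsilon^2w_i}{8\operatorname{tow}(n)},\qquad\mathbb E\Gamma_i\le2\epsilon^2w_i.$$

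*Proof.* Put $\alpha=\|a_i\|_2$. By Prékopa's theorem, $t_i$ has density $\varphi_\alpha e^{-V}g$, with $g$ even and log-concave. Hence
$$1\ge g(T)\int_{-T}^T\varphi_\alpha\ge g(T)/2.$$
So $g\le2$ outside $[-T,T]$. By (2) and $\alpha\le1$, the first expectation is at most
$$2e^{-T^2/(2\alpha^2)}\le2e^{1-T^2/2}w_i=\epsilon^2w_i.$$

If $|t_i|>S$, Lemma B.1 gives $V_1(t_i)\ge\operatorname{tow}(n+3)\ge16\operatorname{tow}(n)$. Also $r_i^{-2}\le e^{2+V_2(t_i)}$ by the definition of $B$. Therefore
$$r_i^{-2}\le e^{2-16\operatorname{tow}(n)}e^{V(t_i)}\le\frac{e^{V(t_i)}}{8\operatorname{tow}(n)}.$$
This proves the second bound, and the third follows from the first two. □

**Lemma B.3.** *For each unit vector $u$, there is a standard normal variable $Z$, a function of $X$, such that $\mathbb E|\partial_uW(X)-Z|\le2\epsilon$. Moreover, $\mathbb E(\partial_uW(X))^2\le1+2\epsilon^2$.*

*Proof.* On a line parallel to $u$ that meets the interior of $R_0K$, the function $W$ is convex and tends to infinity at both ends of its domain. For $a,b$ close to these ends, $W'(a)<0<W'(b)$, so
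$$\int_a^b(W')^2e^{-W}=\int_a^bW''e^{-W}-\big[W'e^{-W}\big]_a^b\le\int_a^bW''e^{-W}.$$
Since $V''(t_i)\le\Gamma_i$, Lemma B.2 and (1) give
$$\mathbb E(\partial_uW)^2\le1+\sum_i\langle a_i,u\rangle^2\,\mathbb E\Gamma_i\le1+2\epsilon^2.$$
Put $\xi=\langle u,X\rangle$. Integration by parts gives $\mathbb E[\xi\,\partial_uW]=1$. Hence
$$\mathbb E(\partial_uW-\xi)^2\le2\epsilon^2-(1-\mathbb E\xi^2).$$

By Prékopa's theorem, the density of $\xi$ is $\varphi$ times an even function that is nonincreasing in $|t|$. Let $F$ be the distribution function of $\xi$, and put $Z=\Phi^{-1}(F(\xi))$. Then $Z$ has the sign of $\xi$, and $|Z|\ge|\xi|$. Consequently $\mathbb E(Z-\xi)^2\le1-\mathbb E\xi^2$. The two mean squares sum to at most $2\epsilon^2$, and Cauchy–Schwarz completes the proof. □

**Lemma B.4.** *Let $v=su\in\rho K$, where $u$ is a unit vector and $0<s\le\Phi^{-1}(1-\delta)$. Let $Z$ be as in Lemma B.3. There are an event $\mathcal B$ and a random variable $\Delta\ge0$ with*
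$$\mathbb P(\mathcal B)\le\epsilon^2\min\{1,s\},\qquad\mathbb E\Delta\le2\epsilon s+\epsilon^2s^2,$$
*such that, outside $\mathcal B$,*
$$f(X+v)/f(X)\ge e^{-sZ-s^2/2-\Delta}.$$

*Proof.* Put $v_i=\langle a_i,v\rangle$. Then $|v_i|\le\rho$ and $\sum_iw_iv_i^2\le s^2$. Let $\mathcal B$ be the event that $|t_i|>S$ and $|v_i|>r_i/2$ for some $i$. By Lemma B.2,
$$\mathbb P(\mathcal B)\le\sum_i\min\{1,4v_i^2\}\,\mathbb E\big[r_i^{-2}\mathbf 1_{\{|t_i|>S\}}\big]\le\frac{\epsilon^2\min\{N,4s^2\}}{8\operatorname{tow}(n)}.$$
By (2), $s^2\le2/\delta$, so $\min\{N,4s^2\}\le8\operatorname{tow}(n)$. Thus $\mathbb P(\mathcal B)\le\epsilon^2\min\{1,s^2\}\le\epsilon^2\min\{1,s\}$.

Outside $\mathcal B$, consider the segment from $t_i$ to $t_i+v_i$. If $|t_i|\le S$, then $V_2$ vanishes on it. Otherwise the segment stays at distance at least $r_i/2$ from $\pm R_0$, so $V_2''\le8r_i^{-2}$ on it. Together with (4), this gives $V''\le\Gamma_i$ almost everywhere on the segment. Taylor's formula yields
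$$W(X+v)-W(X)\le s\,\partial_uW(X)+\tfrac12s^2+\tfrac12\sum_i\Gamma_iv_i^2.$$
Take $\Delta=s|\partial_uW(X)-Z|+\frac12\sum_i\Gamma_iv_i^2$, and apply Lemmas B.2 and B.3. □

## C. Proof of Theorem 4.1

Since $R_0=(n+2)\rho+T+9$, the theorem is the case $\Omega=\mathbb R^d$ of the following statement.

**Proposition C.1.** *Let $\Omega$ be a closed symmetric convex set with $\mathbb P(X+v\notin\Omega)\le\epsilon^2$ for all $v\in\rho K$. Let $\mu$ be the law of $X$ conditioned on $X\in\Omega$. Then $\mu$ is symmetric and log-concave, has covariance at most $I$, and has the $(1-\eta,\delta)$-certificate on $\rho K$.*

*Proof.* The density of $\mu$ is the standard Gaussian density times an even log-concave function. As in Lemma B.3, each one-dimensional marginal is therefore stochastically dominated in absolute value by a standard normal. This gives the covariance bound.

Take $v=su$ as in Lemma B.4. We claim that, for every Borel set $E$,
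$$\mu(E-v)\ge\tfrac12\quad\Longrightarrow\quad\mu(E)\ge\Phi(-(1+\eta)s).\tag{5}$$
This implies the certificate. Indeed, a violation of Definition 2 would have $0<s<(1-\eta)\Phi^{-1}(\theta)$. Applying (5) to $E=A^c-x$ would then give $\Phi^{-1}(\theta)\le(1+\eta)s$, which is impossible.

*Step 1: the mass that leaves $\Omega$.* Consider a line parallel to $u$ whose intersection with $\Omega$ has right endpoint $b$. The points that leave $\Omega$ under the shift lie in $(b-s,b]$, and
$$\int_{b-s}^bf(t)\,dt\le s\int_0^1\int_{t>b-\lambda s}|f'(t)|\,dt\,d\lambda.$$
Integrate over all such lines. By Cauchy–Schwarz and Lemma B.3,
$$\mathbb P(X\in\Omega,\ X+v\notin\Omega)\le s\int_0^1\mathbb E\big[|\partial_uW(X)|\,\mathbf 1_{\{X+\lambda v\notin\Omega\}}\big]\,d\lambda\le2\epsilon s.$$
By hypothesis, this probability is also at most $\epsilon^2$.

Put $\kappa=\mathbb P(X\in\Omega)\ge1-\epsilon^2$ and
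$$G=\{X\in\Omega,\ X+v\in E\cap\Omega\}\setminus\mathcal B.$$
If $\mu(E-v)\ge1/2$, then $\mathbb P(G)\ge\kappa/2-\beta$, where $\beta=\min\{2\epsilon^2,3\epsilon s\}$. A change of variables and Lemma B.4 give
$$\kappa\,\mu(E)\ge\mathbb E\big[e^{-sZ-s^2/2-\Delta}\,\mathbf 1_G\big].\tag{6}$$

*Step 2: the case $s\ge M$.* We have $\mathbb P(G)\ge0.49$, $\mathbb P(Z>1)\le0.16$ and $\mathbb P(\Delta>10\,\mathbb E\Delta)\le0.1$. Hence
$$\mu(E)\ge0.2\,e^{-s^2/2-s-20\epsilon s-10\epsilon^2s^2}\ge0.2\,e^{-(1+\eta)s^2/2-2s}.$$
Since $\eta s^2/2\ge5s\ge2s+\ln5$, this is at least $e^{-(1+2\eta)s^2/2}$. Now (2) gives (5).

*Step 3: the case $s\le M$.* Put $\tau=e^{-s^2/2}$ and
$$H=\mathbb E(1-e^{-sZ})_+=\tfrac12-\Phi(-s)/\tau.$$
Note that $H\le s$. Insert the pointwise bound $e^{-sZ-\Delta}\ge1-(1-e^{-sZ})_+-\Delta$ into (6), and use $1/\kappa\le1+2\epsilon^2\le2$:
$$\begin{aligned}\mu(E)&\ge\tau\Big(\frac12-\frac{H+\beta+\mathbb E\Delta}{\kappa}\Big)\\&\ge\Phi(-s)-2\epsilon^2s-2(5\epsilon s+\epsilon^2s^2)\\&\ge\Phi(-s)-(20+2M)\epsilon s\\&=\Phi(-s)-\eta s\,\varphi(2M).\end{aligned}$$
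The last expression is at least $\Phi(-(1+\eta)s)$, because $(1+\eta)s\le2M$. □

## D. Proof of Theorem 4.2

Take the standard basis as the $a_i$, so that $N=d$ and $X$ has i.i.d. coordinates. If $p\ge\min\{d,1/\delta\}$, the result follows from Theorem 4.1 and $\|z\|_p\le d^{1/p}\|z\|_\infty$.

Otherwise put $j=\log^*p$ and $T_p=T+(j+2)\rho+8$. For $y\ge0$, (3) and Lemma B.1 give
$$V(T_p+y)\ge h\big((j+1)\rho+8+y\big)\ge py^2/2.$$
Since $y^p\le e^{py^2/2}$, Lemma B.2 yields $\mathbb E(|X_i|-T_p)_+^p\le\epsilon^2$. By Markov's inequality, $\sum_i(|X_i|-T_p)_+^p\le d$ with probability at least $1-\epsilon^2$. On this event,
$$\|X+v\|_p\le(T_p+1+\rho)\,d^{1/p}\qquad\text{for all }v\in[-\rho,\rho]^d.$$
Apply Proposition C.1 with $\Omega$ the $l_p$ ball of this radius. The resulting amplitude is at most $(j+3)\rho+T+9$. □

## E. A Testing Lemma

Both lower bounds track how often an output coordinate lands on the other side of $1/2$ from its input coordinate. The amplitude bound makes this rare for inputs far from $1/2$. If the crossing frequency rises too quickly between two adjacent input values, a perturbation between those values can be detected. If it never does, crossings are rare even for the values $0$ and $1$, and exchanging those values can be detected.

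**Lemma E.1.** *Let $n\ge2$, $D=\lfloor d/(2n)\rfloor\ge1$ and $\gamma\in(0,1/2]$. Let $k_0,\dots,k_{n-1}$ be positive integers, and put $k=2k_0+4\sum_{j=1}^{n-1}k_j$. Let $\lambda_1,\dots,\lambda_n\ge0$ satisfy*
$$\lambda_1\le\frac\gamma4,\qquad4e\lambda_{j+1}\le\lambda_j\ \ (1\le j<n),\qquad\frac{2k}D\le\lambda_{n-1},\qquad\sum_{j=1}^{n-1}\frac1{k_j\lambda_j}\le\frac1{128}.\tag{7}$$
*Suppose that, for every $x\in\{1-n,\dots,n\}^d$ and $Y\sim\mu_x$, almost surely at most $\lambda_nD$ coordinates satisfy $|Y_i-x_i|\ge n-1/2$.*

*Then there are $x,x'\in\{1-n,\dots,n\}^d$, which differ by $\pm1$ in $k$ coordinates and agree elsewhere, and a Borel set $E$, such that $\mu_{x'}(E)>1/2$ and*
$$\mu_x(E)\le2\cdot4^{k_0}\lambda_1^{2(1-\gamma)k_0}+4\sum_{j=1}^{n-1}\Big(\frac{4e\lambda_{j+1}}{\lambda_j}\Big)^{k_j\lambda_j/4}.\tag{8}$$

*Proof.* For $1\le j\le n$, call the input value $j$ *class $+j$* and the input value $1-j$ *class $-j$*.

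*The random pair.* Choose $x$ uniformly among the vectors with exactly $D$ of their first $2nD$ coordinates in each class. The remaining coordinates are zero and are ignored.

For each ordered pair $(c,c')$ of classes with adjacent values, choose a subset $S(c\to c')$ of class $c$. Its size is $k_0$ between the classes $-1$ and $+1$, and $k_j$ between $\pm j$ and $\pm(j+1)$. Choose these subsets uniformly subject to being disjoint, which is possible since $k\le D$. Obtain $x'$ by moving each $S(c\to c')$ to class $c'$. The $2k_0$ coordinates exchanged between the classes $-1$ and $+1$ are called *central*.

The pair $(x,x')$ is uniform among all pairs with these symmetric transition counts, so it is exchangeable. In particular, given $x'$, the set $S(c\to c')$ is a uniform subset of class $c'$ of $x'$.

*The test.* Given $y\in\mathbb R^d$, call coordinate $i$ *wrong* for a positive class if $y_i\le1/2$, and wrong for a negative class if $y_i>1/2$. Let $F_c(x,y)$ be the fraction of class $c$ of $x$ that is wrong for $c$. Then
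$$|F_c(x,y)-F_c(x',y)|\le k/D\le\lambda_{n-1}/2.\tag{9}$$

For $c=\pm j$ with $1\le j<n$, write $c^+=\pm(j+1)$. Let $E_c$ be the set of $y$ such that

- at least $k_j\lambda_j/4$ coordinates of $S(c^+\to c)$ are wrong for $c$; and
- if $j<n-1$, also $F_{c^+}(x,y)\le\lambda_{j+1}$.

Let $E_0$ be the set of $y$ such that $F_{+1}(x,y)\le\lambda_1$, $F_{-1}(x,y)\le\lambda_1$, and at least $2(1-\gamma)k_0$ central coordinates are wrong for their class in $x$. Let $E$ be the union of $E_0$ and all the $E_c$.

*The test under $\mu_x$.* Draw $Y\sim\mu_x$ and condition on $(x,Y)$. The chosen subsets remain uniform, and they are independent across classes. By hypothesis, $F_{\pm n}(x,Y)\le\lambda_n$.

When sampling without replacement from a population with marked fraction at most $\lambda$, any $t$ specified draws are all marked with probability at most $\lambda^t$. With $t=\lceil k_j\lambda_j/4\rceil$, this gives
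$$\mathbb P(Y\in E_c)\le\binom{k_j}t\lambda_{j+1}^t\le\Big(\frac{4e\lambda_{j+1}}{\lambda_j}\Big)^{k_j\lambda_j/4}.$$
Likewise, $\mathbb P(Y\in E_0)\le4^{k_0}\lambda_1^{2(1-\gamma)k_0}$. Thus $\mathbb E\,\mu_x(E)$ is at most half the right side of (8).

*The test under $\mu_{x'}$.* Now draw $Y\sim\mu_{x'}$ and condition on $(x',Y)$. Consider two statements.

(a) For every $c=\pm j$ with $j<n$: if $F_c(x',Y)\ge\lambda_j/2$, then at least $k_j\lambda_j/4$ coordinates of $S(c^+\to c)$ are wrong for $c$.

(b) If $F_{+1}(x',Y)<\lambda_1/2$ and $F_{-1}(x',Y)<\lambda_1/2$, then at most $2\gamma k_0$ central coordinates are wrong for their class in $x'$.

A hypergeometric variable has variance at most its mean. By Chebyshev's inequality, (a) fails with probability at most $2\sum_j8/(k_j\lambda_j)\le1/8$. By Markov's inequality, (b) fails with probability at most $\lambda_1/(2\gamma)\le1/8$.

Suppose (a) and (b) hold and $Y$ lies in no $E_c$. We show by downward induction on $j\le n-1$ that
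$$F_{\pm j}(x',Y)<\lambda_j/2,\qquad F_{\pm j}(x,Y)\le\lambda_j.$$
The second condition defining $E_{\pm j}$ is absent for $j=n-1$, and otherwise it holds by the induction hypothesis. So the first condition fails. Then (a) gives the first inequality, and (9) gives the second.

At $j=1$, statement (b) shows that at least $2(1-\gamma)k_0$ central coordinates are not wrong for their class in $x'$. These are wrong for their class in $x$, so $Y\in E_0$. Hence $\mathbb E\,\mu_{x'}(E)\ge3/4$.

It follows that $\mu_{x'}(E)>1/2$ for at least half of the pairs $(x,x')$. One of these pairs has $\mu_x(E)\le2\,\mathbb E\,\mu_x(E)$. □

## F. Proof of Theorem 4.3

By scaling, take $\rho=1$. Put
$$a=\sigma^{-2}+2,\qquad b=\log^*(1/\sigma)+4,\qquad n=\log^*\min\{p,d,1/\delta\}-b-2.$$
We must show that $R\ge n-1$. This is trivial for $n\le1$, so assume $n\ge2$ and $R<n-1$.

Let $t_j=\operatorname{tow}(j+b)$. Then
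$$t_0\ge\max\{2^{16},10^4a\},\qquad t_{j+1}=2^{t_j},\qquad\min\{p,d,1/\delta\}>2^{t_n}.$$
In particular, $a$ and $2^{j+1}$ are both at most $t_j$. We apply Lemma E.1 with
$$\gamma=\tfrac12,\qquad\lambda_j=t_j^{-1/2},\qquad k_j=2^{n-j}t_{n-1}.$$

*The hypotheses.* We have $k\le6k_0$, so
$$ak\le6t_{n-1}^3\le t_n/2.\tag{10}$$
The first two conditions of (7) are immediate. Since $D\ge d/(4n)$,
$$\frac{2k}D\le8t_n^2\,2^{-t_n}\le\lambda_{n-1},\qquad\sum_{j=1}^{n-1}\frac1{k_j\lambda_j}\le t_{n-1}^{-1/2}\le\frac1{128}.$$
If $p=\infty$, no coordinate of $Y-x$ reaches $n-1/2$ in absolute value. If $p<\infty$, the number of such coordinates is at most
$$d\Big(\frac{n-1}{n-1/2}\Big)^p\le4nD\,e^{-p/(2n)}\le\lambda_nD,$$
because $p>2^{t_n}$ and $n\le t_n$.

*The bound.* First, $4\lambda_1=2^{2-t_0/2}\le e^{-7a}$. Next, for $1\le j<n$,
$$\ln\frac{\lambda_j}{4e\lambda_{j+1}}\ge\frac{t_j}4,\qquad\sqrt{t_j}\ge128\,t_{j-1}^2\ge16\cdot2^j(7a+j).$$
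So the $j$th summand in (8) is at most $\exp(-k_02^{-j}\sqrt{t_j}/16)\le e^{-7ak_0-j}$. Altogether,
$$\mu_x(E)\le5e^{-7ak_0}\le e^{-ak}.$$

Take $A=E^c$ and $\theta=1-e^{-ak}$. By (10), $ak\le\ln(1/\delta)$, so $\theta\in(1/2,1-\delta]$. By (2),
$$1-\theta\le e^{-k/\sigma^2-2}<\Phi(-\sqrt k/\sigma).$$
Thus $\|x'-x\|_2=\sqrt k<\sigma\Phi^{-1}(\theta)$. But $\mu_x(A)\ge\theta$ and $\mu_{x'}(A)<1/2$, which contradicts the certificate. □

## G. Proof of Theorem 4.4

Write $L_0=m$ and $L_j=\ln^{(j)}m$. Throughout, $R$ is fixed and $m$ is sufficiently large.

**Lower bound.** Fix $\gamma\in(0,1/2)$. Apply Lemma E.1 with $n=R+1$, $\lambda_{R+1}=0$, and
$$k_0=\Big\lfloor\frac{(1-\gamma)k}2\Big\rfloor,\qquad k_j=\Big\lfloor\frac{\gamma k}{4R}\Big\rfloor,\qquad\lambda_j=L_{R-j}^{-(1-\gamma)}\qquad(1\le j\le R).$$
At most $k$ coordinates are changed. The amplitude hypothesis holds because $R<n-1/2$. The conditions (7) hold for large $m$, since $\lambda_1\to0$, $\lambda_{j+1}/\lambda_j\to0$, $k/D=O(1/m)$, and $k_j\lambda_j\ge k_jm^{\gamma-1}\to\infty$.

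The summand $j=R$ in (8) vanishes. For $j<R$, we have $\ln(\lambda_j/(4e\lambda_{j+1}))\ge L_{R-j}/4$. Since $L_{R-j}\ge e^{L_R}$, that summand is at most
$$\exp\big(-k_jL_{R-j}^\gamma/16\big)\le e^{-2kL_R}.$$
The first term of (8) is $\exp\big(-((1-\gamma)^3+o(1))kL_R\big)$. Taking $A=E^c$ gives $Q\ge((1-\gamma)^3-o(1))kL_R$. Now let $\gamma\to0$.

**Upper bound.** Define a distribution $P_2$ on $\{-R,\dots,R\}$ by
$$P_2(j)=P_2(-j)=\frac1{100L_{R-j}}\qquad(1\le j\le R),$$
with the remaining mass at zero. Define $P_1$ in the same way, except that $P_1(R)=P_1(-R)=1/(100k)$. Let
$$\mu=0.9\,P_1^{\otimes d}+0.1\,P_2^{\otimes d}.$$
Fix $v\in\{-1,0,1\}^d$ with at most $k$ nonzero entries, and draw $X\sim P_1^{\otimes d}$. We bound the ratio
$$\Lambda=\prod_i\frac{P_1(X_i)}{P_2(X_i+v_i)}.$$

If $m=k$, then $P_1=P_2$. Otherwise $m=d/k$ and $P_1\le(1+1/m)P_2$. In both cases, the unshifted coordinates contribute a factor of at most $e^k$.

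With probability at least $0.98$, no shifted coordinate has $|X_i|=R$. A shifted coordinate with $|X_i|=j<R$ contributes at most $1/P_2(j+1)=100e^{L_{R-j}}$. The sum of $L_{R-|X_i|}$ over the shifted coordinates with $1\le|X_i|<R$ has mean at most $kR/50$. It is therefore at most $kR$ with probability at least $0.98$. Hence
$$\mathbb P\big(\Lambda\le e^{k(L_R+R+6)}\big)\ge0.96.$$

If $\mu(E-v)\ge1/2$, then $\mathbb P(X+v\in E)\ge4/9$. Consequently,
$$\mu(E)\ge0.1\,P_2^{\otimes d}(E)\ge0.04\,e^{-k(L_R+R+6)}.$$
Applying this to $E=A^c-x$ gives $Q\le k(L_R+R+6)+\ln25=(1+o(1))kL_R$. □
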